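# No Single Likelihood Fit Is Rate-Free for All Complier General Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Ma and Zhao (2025) showed that a complier general causal effect in a randomized trial with one-sided noncompliance can be estimated efficiently with no rate condition on the nuisance estimators. We determine what happens when different estimands must be computed from one fitted distribution, as in likelihood and Bayesian analyses.

The outcome lies in $[0,1]^d$, the untreated outcome has a bounded density, and the assignment and compliance probabilities are bounded below. We find the minimax rates, among all single fits, for average effects on bounded transformations of the outcome, with each estimand judged separately.

- If the preliminary densities are bounded above and below and have uniform error $\varepsilon_n=O(1/\log n)$, the rate is $n^{-1/2}+\varepsilon_n$.
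- If the untreated complier density is $\beta$-Hölder and bounded below, the rate is $n^{-1/2}+n^{-\beta/d}$. Root-$n$ estimation then requires exactly the smoothness behind the classical $n^{-1/4}$ condition.
- If that density is $\beta$-Hölder but may vanish, the rate is $n^{-\beta/(2\beta+d)}$.

We extend these results to Hölder transformations and show that the failure occurs at a fixed law. Under positivity and regularity conditions, we also construct a single fit that is efficient above the smoothness threshold.

## 1 Introduction

Randomization makes the arms of a trial comparable, but participants need not take what they are offered. Under one-sided noncompliance, controls have no access to the treatment, while some of those offered it decline. Effects are then identified among compliers (Imbens and Angrist, 1994). The distribution of their untreated outcomes is never sampled directly. It is recovered by subtracting the never-takers, who are visible in the treatment arm, from the control arm.

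Tang, Ma and Zhao (2025), henceforth TMZ, write down the nonparametric likelihood for this design. They define the complier general causal effect (CGCE) through an arbitrary estimating function. Their simple estimator is root-$n$ consistent without smoothing, and their efficient estimator is *rate-free*: it needs only $L_2$-consistent nuisance estimators. Neither estimator fits the likelihood, and both can give negative estimates of probabilities. A natural improvement would be one fitted distribution from which every CGCE could be read with the same guarantee.

Such fits have a long history. Imbens and Rubin (1997a) observed that instrumental variable estimates imply complier densities that can be negative, and proposed enforcing nonnegativity. Related methods include Bayesian inference (Imbens and Rubin, 1997b), projected nonnegative weights (Abadie, Angrist and Imbens, 2002) and empirical likelihood (Cheng et al., 2009). More generally, Cho et al. (2024) seek one fit that is debiased for many functionals.

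Known obstacles to plug-in estimation use additional requirements. Bickel and Ritov (2003) ask that the fit also attain the optimal nonparametric rate, which excludes undersmoothed fits. Ritov et al. (2014) study Bayes estimators. Robins and Ritov (1997) study procedures that ignore a known, rough propensity score. The closest precedent for our criterion is in differential privacy: Abowd et al. (2021) show that requiring nonnegative synthetic data increases the error of individual queries. Jacob and Thiery (2015) study the related conflict between nonnegativity and exact unbiasedness.

In this paper, the fit need only be a probability distribution. It may use the design, be undersmoothed, and know the model constants. Even so, we show that it cannot be rate-free for all bounded estimating functions. We obtain matching upper and lower rates in three nuisance models, apart from a logarithm at one boundary. The obstacle persists with a constant assignment probability and disappears under full compliance.

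The lower bounds couple two experiments so that their data coincide and their estimating functions are ordered pointwise, while their complier means are ordered the other way. The main upper bound stops each fine-scale empirical coefficient before it can make the fitted density negative.

Section 2 gives the setup, and Section 3 defines single-fit estimators. Section 4 states the rates. Section 5 constructs the efficient fit, and Section 6 discusses the scope of the results. All proofs are in the Supplement that follows.

## 2 Problem Setup

### 2.1 One-sided noncompliance

Let $X$ be a covariate, $Z\in\{0,1\}$ the assignment, and $W\in\{0,1\}$ the complier indicator. The treatment received is $T=ZW$, and the observed outcome is $Y=TY_1+(1-T)Y_0$. As in TMZ, $Z$ is independent of $(W,Y_0,Y_1)$ given $X$, and $p(x)=\mathrm{pr}(Z=1\mid X=x)$ is known. We observe $n$ independent copies of $(X,Z,T,Y)$.

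Write $\rho=\mathrm{pr}(W=1)$. Let $G_k$ be the law of $Y_k$ given $W=1$, and put $G_k(v)=\int v\,dG_k$. The weights
$$
\kappa_1=\frac{T}{p(X)},\qquad \kappa_0=\frac{1-Z}{1-p(X)}-\frac{Z-T}{p(X)}
$$
of Abadie (2003) and TMZ satisfy
$$
E\{\kappa_kv(Y)\}=\rho\,G_k(v),\qquad k=0,1. \tag{1}
$$

### 2.2 Assumptions and notation

Outcomes take values in $[0,1]^d$, so $d$ is the dimension of the outcome. Let $h_0$ and $\nu$ be the Lebesgue densities of $\mathrm{pr}(W=1,Y_0\in\cdot)$ and $\mathrm{pr}(W=0,Y_0\in\cdot)$. Write $h_1$ for the density of $\mathrm{pr}(W=1,Y_1\in\cdot)$ when it exists.

For $\alpha>0$, $\|\cdot\|_{C^\alpha}$ is the usual Hölder norm, involving derivatives through order $\lceil\alpha\rceil-1$. For $\alpha=0$, it is the supremum norm on bounded Borel functions. We write $\langle f,v\rangle=\int fv$. Positive constants $c,C$ may change between occurrences.

Fix $\eta\in(0,1/4)$, a design with $\eta\le p(x)\le1-\eta$, and a constant $B$ that is sufficiently large in terms of $d$ and the smoothness $\beta$ below.

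**Assumption 1.** $\rho\ge\eta$ and $h_0+\nu\le B$.

We consider three models. Each includes Assumption 1 and leaves $Y_1$ unrestricted.

- $\mathcal P_1(\varepsilon_n)$ requires $\|h_0-\tilde h\|_\infty+\|\nu-\tilde\nu\|_\infty\le\varepsilon_n$. Here $\tilde h,\tilde\nu$ are fixed, known functions with values in $[2\eta,B/4]$ and $\int(\tilde h+\tilde\nu)=1$.
- $\mathcal P_2(\beta)$ requires $\|h_0\|_{C^\beta}\le B$ and $h_0\ge\eta$.
- $\mathcal P_3(\beta)$ requires only $\|h_0\|_{C^\beta}\le B$.

The first model treats $\tilde h,\tilde\nu$ as black-box preliminary estimates, following Balakrishnan, Kennedy and Wasserman (2023).

## 3 Likelihood, Single Fits, and Estimand

Let $q(x)=\mathrm{pr}(W=1\mid X=x)$, and let $f_k(y,w,x)$ be the conditional density of $Y_k$ with respect to a dominating measure. The likelihood of TMZ is proportional to
$$
f_X(x)\{qf_1(y,1,x)\}^{zt}\{(1-q)f_0(y,0,x)\}^{z(1-t)}
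\{qf_0(y,1,x)+(1-q)f_0(y,0,x)\}^{1-z}.
$$
For an estimating function $u$, the CGCE is $\tau=\tau_1-\tau_0$, where $G_k\{u(\cdot,\tau_k)\}=0$. Any fit of the five unknown components induces estimates of $G_1$ and $G_0$.

**Definition 1.** A *single-fit estimator* is a pair of random probability measures $(\hat G_1,\hat G_0)$ on $[0,1]^d$. It may depend on the data, the design, the model and external randomness, but not on the particular $u$. Each CGCE is estimated by replacing $G_k$ with $\hat G_k$.

Examples include sieve and penalized likelihood fits, nonnegative weighting, a posterior mean distribution, and one draw from a posterior.

The lower bounds need only the estimating functions $u(y,\tau)=v(y)-\tau$. For these, write
$$
\tau(v)=G_1(v)-G_0(v),\qquad \hat\tau(v)=\hat G_1(v)-\hat G_0(v),
$$
and define
$$
R_n(\mathcal P,s)=\inf_{\text{single fits}}\ \sup_{P\in\mathcal P}\ \sup_{\|v\|_{C^s}\le1}E_P|\hat\tau(v)-\tau(v)|.
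$$
The supremum over $v$ is **outside** the expectation. The estimand is fixed before the data are drawn, and simultaneous accuracy is not required.

Without the single-fit restriction, this risk is $O(n^{-1/2})$ under Assumption 1 alone. By (1) and Chebyshev's inequality, that rate is attained by the simple estimator of TMZ,
$$
\frac{\sum_i\kappa_{1i}v(Y_i)}{\sum_i\kappa_{1i}}-\frac{\sum_i\kappa_{0i}v(Y_i)}{\sum_i\kappa_{0i}},
$$
truncated to $[-2,2]$. Under full compliance its weights are nonnegative, so it is itself a single fit.

## 4 Rates for Single-Fit Estimation of CGCE

### 4.1 Minimax rates

**Theorem 1.** *Let $s\ge0$, $\beta>0$ and $0\le\varepsilon_n=O(1/\log n)$. Then*
$$
\begin{aligned}
\text{(a)}\quad&R_n\{\mathcal P_1(\varepsilon_n),s\}\asymp n^{-1/2}+\varepsilon_nn^{-s/d},\\
\text{(b)}\quad&R_n\{\mathcal P_2(\beta),s\}\asymp n^{-1/2}+n^{-(\beta+s)/d},\\
\text{(c)}\quad&R_n\{\mathcal P_3(\beta),s\}\asymp n^{-1/2}+n^{-(\beta+s)/(2\beta+d)}\qquad(s\ne d/2).
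\end{aligned}
$$
*In (c) with $s=d/2$, the risk lies between $cn^{-1/2}$ and $Cn^{-1/2}\log n$.*

The proof is in Supplement S3. For bounded transformations ($s=0$), the three parts have the following meaning.

By (a), no refitting improves the order of the preliminary error. Root-$n$ estimation requires root-$n$ preliminary estimates. This remains true if their error is measured in $L_2$, because the model becomes larger and normalizing $\tilde h$ still estimates $G_0(v)$ within $O(\varepsilon_n)$.

By (b), root-$n$ estimation is possible exactly when $\beta\ge d/2$. This is where the usual $L_2$ density estimation rate $n^{-\beta/(2\beta+d)}$ reaches $n^{-1/4}$.

By (c), no finite smoothness suffices when the complier density may vanish. The same holds for Lipschitz transformations when $d\ge3$. The rate in (c) is the known density estimation rate for the loss with the supremum over $v$ *inside* the expectation (Singh et al., 2018; Liang, 2021). Its upper bound follows their argument. The new assertion is that a single fit incurs this error on an individual estimand.

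### 4.2 Local and fixed-law lower bounds

Fix an interior point $y_*$ and a covariate distribution. Let $P[h,\nu]$ be the law in which $X$ is independent of $(W,Y_0)$, the two subdensities of $Y_0$ are $h$ and $\nu$, and $Y_1=y_*$.

**Proposition 1.** *Fix bounded $h^\circ,\nu^\circ\ge0$ with $\int(h^\circ+\nu^\circ)=1$ and $\int h^\circ>0$. Also fix a bounded $v^\circ$, a number $e\in(0,1]$, and a closed cube $Q\subset[0,1]^d$ not containing $y_*$. Suppose that one of the following holds.*

*(i) The function $\nu^\circ$ is bounded away from zero on $Q$. Moreover, $\beta,s\ge0$, $0<\varepsilon_n\le1$, and $r_n=\varepsilon_nn^{-(\beta+s)/d}$ satisfies $n^{1/2}r_n\to\infty$.*

*(ii) The function $\nu^\circ$ is a positive constant, $h^\circ\in C^\beta$ vanishes on $Q$ and near $y_*$, and $\int h^\circ\ge|Q|$. Moreover, $\beta>0$, $0\le s<d/2$, $\varepsilon_n=e$ and $r_n=n^{-(\beta+s)/(2\beta+d)}$.*

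*Then there is $c>0$ such that, for all large $n$ and every single-fit estimator, some $h,\nu,v$ satisfy*
$$
\|h-h^\circ\|_{C^\beta}+\|\nu-\nu^\circ\|_{C^\beta}\le\varepsilon_n,\qquad \|v-v^\circ\|_{C^s}\le e,
$$
$$
\mathrm{pr}_{P[h,\nu]}\{|\hat\tau(v)-\tau(v)|\ge cr_n\}\ge1/3.
$$
*All three perturbations are continuous. In case (ii), $\nu$ is constant and $h$ is proportional to $h^\circ$ outside $Q$.*

The proof is in Supplement S1. In case (i), one may take $\nu^\circ$ to be any constant in $(0,1)$. Thus any fixed positive proportion of never-takers produces the obstacle.

The guarantee of TMZ concerns a fixed law and a fixed estimand. The next result shows that single fits fail in that sense too.

**Theorem 2.** *Consider either*

- *$\mathcal P=\mathcal P_2(\beta)$ and $r_n=n^{-(\beta+s)/d}$, where $\beta,s\ge0$ and $\beta+s<d/2$; or*
- *$\mathcal P=\mathcal P_3(\beta)$ and $r_n=n^{-(\beta+s)/(2\beta+d)}$, where $\beta>0$ and $0\le s<d/2$.*

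*For every sequence of single-fit estimators and every positive sequence $\gamma_n\to0$, there are one $P\in\mathcal P$ and one continuous $v$ with $\|v\|_{C^s}\le1$ such that*
$$
\mathrm{pr}_P\{|\hat\tau_n(v)-\tau(v)|\ge\gamma_nr_n\}\ge1/4
$$
*for infinitely many $n$.*

The proof is in Supplement S4. Taking $\beta=s=0$ shows that, without smoothness, convergence can be arbitrarily slow.

**Remark 1 (Posterior contraction).** Apply Theorem 2 to a posterior draw. For any sequence of priors on the model, there is a fixed pair $(P,v)$ at which the posterior for $\tau(v)$ puts expected mass at least $1/4$ at distance $\gamma_nr_n$ or more from the truth, infinitely often. The priors may depend on $p$.

## 5 Efficient Single-Fit Estimation of CGCE

### 5.1 A stopped series estimator

The efficient influence function of TMZ can be expressed using
$$
a_1(x,y)=\frac{qf_1(y,1,x)}{p},\qquad
a_0(x,y)=-\frac{qf_0(y,1,x)+(1-q)f_0(y,0,x)}{1-p}-\frac{(1-q)f_0(y,0,x)}{p}.
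$$
Put
$$
\xi_k^*(v)=\kappa_kv(Y)-\{Z-p(X)\}\langle a_k(X,\cdot),v\rangle .
$$
For scalar $u$, let $A_k^{-1}$ be the derivative of $\tau\mapsto\rho\,G_k\{u(\cdot,\tau)\}$ at $\tau_k$. Their influence function is
$$
\phi_{\rm eff}=-A_1\xi_1^*\{u(\cdot,\tau_1)\}+A_0\xi_0^*\{u(\cdot,\tau_0)\}. \tag{2}
$$

Let $\hat a_{ki}$ be computed from the first $i-1$ observations and bounded in absolute value by a fixed constant. Define $\xi_{ki}(v)$ by evaluating $\xi_k^*(v)$ at observation $i$, with $\hat a_{ki}$ in place of $a_k$. The choice $\hat a_{ki}=0$ is enough for Theorem 1.

Fix an integer $m>\max(\beta,s)$. Let $V_j$ consist of the functions that are polynomials of degree less than $m$ on each dyadic cube of side $2^{-j}$. We use orthonormal bases of $V_j$ and $V_{j+1}\ominus V_j$ obtained by rescaling fixed finite bases to these cubes (Alpert, 1993). Elements of the second basis are said to have level $j$.

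Put $N_j=n2^{-jd}$. Let $j_0$ be the largest $j$ with $N_j\ge\log^2n$. Let $J$ be the largest $j$ with $N_j\ge N_*$, where $N_*$ is a sufficiently large constant. Given a starting function $0\le\tilde h\le B$, form
$$
S_i(\psi)=\sum_{l\le i}\{\xi_{kl}(\psi)-\langle\tilde h,\psi\rangle\}.
$$
For $\psi$ in the basis of $V_{j_0}$, set $\sigma_\psi=n$. For $\psi$ of level $j$, where $j_0\le j<J$, set
$$
\sigma_\psi=n\wedge\min\{i:|S_i(\psi)|>2n^{1/2}N_j^{1/4}\}.
$$
Summing over all these basis functions, define
$$
\hat h_k=\tilde h+n^{-1}\sum_\psi S_{\sigma_\psi}(\psi)\,\psi. \tag{3}
$$
If $\hat h_k$ is positive everywhere, let $\hat G_k$ have density $\hat h_k/\int\hat h_k$. Otherwise let $\hat G_k$ be uniform.

Stopping bounds each fine-scale coefficient deterministically. Unlike ordinary clipping, it creates a bias proportional to the true coefficient, which is why no logarithm is lost below.

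**Proposition 2.** *Suppose Assumption 1 holds, $\eta\le h_k\le B$, and $\|h_k-\tilde h\|_{C^\beta}\le\varepsilon_n$. Suppose also that either $\beta>0$ and $\varepsilon_n=O(1)$, or $\beta=0$ and $\varepsilon_n=O(1/\log n)$. Uniformly over these laws, $\inf\hat h_k\ge\eta/4$ with probability $1-O(n^{-1})$, and*
$$
E|\langle\hat h_k-h_k,v\rangle|\le C\|v\|_{C^s}\{n^{-1/2}+\varepsilon_nn^{-(\beta+s)/d}\}.
$$

The proof is in Supplement S2.

### 5.2 Efficiency

Call a scalar estimating function $u$ *regular of order $s$* if it is monotone in $\tau$, in the same direction for every $y$, and the following hold for $k=0,1$:

- $\|u(\cdot,\tau)\|_{C^s}$ is bounded near $\tau_k$;
- $\tau\mapsto u(\cdot,\tau)$ is $L_2$-continuous at $\tau_k$;
- the derivative defining $A_k^{-1}$ exists and is nonzero.

**Theorem 3.** *Let $P\in\mathcal P_2(\beta)$, with $h_1\ge\eta$ and $\|h_1\|_{C^\beta}\le B$. Suppose $\beta>0$, $\beta+s>d/2$, and*
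$$
E\|\hat a_{ki}(X_i,\cdot)-a_k(X_i,\cdot)\|_2^2\to0\quad(i\to\infty),\qquad k=0,1. \tag{4}
$$
*Compute $(\hat G_1,\hat G_0)$ from (3) with $\tilde h=0$. For any $u$ regular of order $s$, let $\hat\tau_k$ be a point at which $\hat G_k\{u(\cdot,\tau)\}$ changes sign. Then*
$$
n^{1/2}(\hat\tau_1-\hat\tau_0-\tau)=n^{-1/2}\sum_{i=1}^n\phi_{{\rm eff},i}+o_p(1).
$$

The proof is in Supplement S5. Condition (4) has no rate. The covariate adjustment therefore remains rate-free, and smoothness is required only of the marginal complier densities and of $u$.

## 6 Discussion

Under noncompliance, three properties are incompatible: covering all bounded estimating functions, using one fitted distribution, and being root-$n$ consistent without a nuisance condition. Theorem 1 quantifies the condition needed to keep the first two.

The lower bounds concern rich families of estimands. They do not rule out a fit used only for the mean or quantiles of a scalar outcome. Nor do they apply when the distribution is refitted for each $u$, as in targeted maximum likelihood (van der Laan and Rubin, 2006). We have not determined whether the logarithm at $s=d/2$ in Theorem 1(c) is necessary.

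## Supplement

### S1 Proof of Proposition 1

**Step 1: two scenarios.** Let $K$ be a smooth function compactly supported in $(0,1)^d$, with $0\le K\le1$ and value $1$ at the centre. Put $k_2=\int K^2$.

Partition $Q$ into congruent cells of side $b$. Choose the largest possible $b$ satisfying
$$
nb^d\le\lambda\quad\text{in case (i)},\qquad nb^{2\beta+d}\le1\quad\text{in case (ii)},
$$
where $\lambda\le1$ is a small constant chosen below. Let $K_i$ be the copy of $K$ on cell $i$, with height one. Let $K_*$ be a copy of the same size centred at $y_*$. For large $n$, its support misses $Q$. Set
$$
\delta=c_1\varepsilon_nb^\beta,\qquad H=c_1b^s,
$$
with $c_1\le1/4$ small. Then $H\delta\asymp r_n$.

Draw independent labels $\ell_i$, uniform on $\{0,1\}$ in case (i) and on $\{0,1,2\}$ in case (ii). Define
$$
\begin{aligned}
\text{(i)}\quad&h_\ell=h^\circ+\delta\textstyle\sum_i\ell_iK_i,&&\nu_\ell=\nu^\circ-\delta\textstyle\sum_i\ell_iK_i,\\
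\text{(ii)}\quad&h_\ell=h^\circ+\nu^\circ\{\exp(\delta\textstyle\sum_i\ell_iK_i)-1\},&&\nu_\ell=\nu^\circ.
\end{aligned}
$$
The total mass is $1$ in case (i) and lies in $[1,1+C\delta]$ in case (ii). Dividing by it gives a law $P_\ell$ of the form $P[h,\nu]$.

In the first scenario, attach conditionally independent Bernoulli marks $\omega_i$ with success probabilities $\pi(\ell_i)$. In the second, use labels $\ell_i'$ with the same distribution and marks $\omega_i'$ with probabilities $\pi'(\ell_i')$. Listed in the order of the labels, these probabilities are:

| Case | $\pi$ | $\pi'$ |
|---|---|---|
| (i) | $(0,1)$ | $((1+\lambda\delta)/2,\ (1+\lambda\delta)/2)$ |
| (ii) | $(0,1,0)$ | $(1,0,4/9)$ |

The two transformations are
$$
v=v^\circ+H\sum_i\omega_iK_i,\qquad v'=v^\circ+H\sum_i\omega_i'K_i+HK_*.
$$
A sum of these disjoint bumps with bounded coefficients has $C^\alpha$ norm $O(b^{-\alpha})$. The same holds for the bumps $\{\exp(\delta\ell_iK_i)-1\}/\delta$. Hence, for small $c_1$ and large $n$, both scenarios have nonnegative densities and satisfy all the stated restrictions on $(h,\nu,v)$.

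**Step 2: Poisson data.** Put $\bar p=Ep(X)$. Generate independently:

- a Poisson number of treated units, with mean $2n\bar p\int h_\ell$;
- never-takers in the treatment arm, as a Poisson process of intensity $2n\bar p\,\nu_\ell$;
- controls, as a Poisson process of intensity $2n(1-\bar p)(h_\ell+\nu_\ell)$.

Order the units randomly and attach covariates from the law of $X$ given $Z$. There are at least $n$ units with probability $1-o(1)$, uniformly in $\ell$. On that event, the first $n$ are an independent sample from $P_\ell$, and we apply the estimator to them. Otherwise we use any fixed pair of distributions.

In case (i), replace the mean of the treated count by its average over the labels. The Hellinger bound shows that Poisson laws with means $\mu$ and $\bar\mu$ are within $|\mu-\bar\mu|/\bar\mu^{1/2}$ in total variation. Since $\int h_\ell$ has standard deviation at most $\delta b^{d/2}/2$, the replacement changes each scenario by at most
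$$
\delta\Big(\lambda\Big/\int h^\circ\Big)^{1/2}\le1/10
$$
in total variation, for small $\lambda$. Only the never-taker process now depends on the labels. Call this process $D$.

In case (ii), let $D$ be a Poisson process on $Q$ with intensity $2n\nu^\circ\exp(\delta\sum_i\ell_iK_i)$. Make each point a control with probability $1-\bar p$. Otherwise make it a treated unit and erase its location. Add an independent Poisson number of treated units with mean $2n\bar p(\int h^\circ-\nu^\circ|Q|)\ge0$. Finally, add the never-takers in the treatment arm and the controls outside $Q$. This reproduces the Poisson data exactly.

In both cases, the fit is now a function of $D$ and of randomness independent of the labels and marks. The law of $D$ is the same in the two scenarios, and its likelihood factors over cells as $\prod_iL_i(\ell_i)$.

**Step 3: the posterior marks are ordered.** We claim that, for every value of $D$ and every cell,
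$$
\mathrm{pr}(\omega_i=1\mid D)\le\mathrm{pr}(\omega_i'=1\mid D). \tag{5}
$$
In case (i), with the product taken over the points of $D$ in cell $i$,
$$
\frac{L_i(1)}{L_i(0)}=\exp\Big(2n\bar p\,\delta\int K_i\Big)\prod_y\Big\{1-\frac{\delta K_i(y)}{\nu^\circ(y)}\Big\}\le\exp(2\lambda\delta).
$$
The logistic function is at most $1/2+x/4$ for $x\ge0$. The left side of (5) is therefore at most $(1+\lambda\delta)/2$, which equals the right side.

In case (ii), the observed points cancel from the ratio
$$
\frac{L_i(0)L_i(2)}{L_i(1)^2}
=\exp\Big[-2n\nu^\circ\int\{\exp(\delta K_i)-1\}^2\Big]
\ge\exp(-8n\delta^2b^d)\ge\exp(-1/2)>\frac9{16}.
$$
Consequently,
$$
L_i(0)+\tfrac49L_i(2)\ge\tfrac43\{L_i(0)L_i(2)\}^{1/2}\ge L_i(1).
$$
Dividing by $L_i(0)+L_i(1)+L_i(2)$ gives (5).

**Step 4: coupling.** Draw one $D$ for both scenarios. Given $D$, the cells are independent, so (5) allows us to draw the marks with $\omega_i\le\omega_i'$ for every $i$. Then draw each scenario's labels from their conditional law given its marks and $D$. Use the same remaining randomness in both scenarios.

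Each scenario retains its distribution, and the two fits coincide. Since $0\le v'-v\le H$ everywhere,
$$
\hat\tau(v')-\hat\tau(v)=\hat G_1(v'-v)-\hat G_0(v'-v)\le H. \tag{6}
$$

**Step 5: the true values violate (6).** We have
$$
\tau_{P_{\ell'}}(v')-\tau_{P_\ell}(v)=H+\frac{\int vh_\ell}{\int h_\ell}-\frac{\int v'h_{\ell'}}{\int h_{\ell'}}.
$$
Each integral is a constant plus a sum of $O(b^{-d})$ independent cell contributions.

In case (i), the contributions are $O(b^d)$. The fluctuations are therefore $O_p(b^{d/2})=O_p(n^{-1/2})=o_p(r_n)$.

In case (ii), the contributions are $O(\delta b^d)$ because $h^\circ=0$ on $Q$. The fluctuations are $O_p(\delta b^{d/2})=o_p(r_n)$ because $s<d/2$.

The two denominators have the same expectation, which is bounded above and away from zero. Thus
$$
\tau_{P_{\ell'}}(v')-\tau_{P_\ell}(v)=H+\frac{\Delta}{E\int h_\ell}+o_p(r_n), \tag{7}
$$
where
$$
\Delta=H\sum_iE\Big[\{\pi(\ell_i)-\pi'(\ell_i)\}\int K_ih_\ell\Big]-H\int K_*h^\circ .
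$$

In case (i), $E\{\pi(\ell_i)-\pi'(\ell_i)\}=-\lambda\delta/2$ and $E[\ell_i\{\pi(\ell_i)-\pi'(\ell_i)\}]=(1-\lambda\delta)/4$. Therefore
$$
\Delta\ge H\delta|Q|\Big\{\frac{(1-\lambda\delta)k_2}{4}-\frac{\lambda\|h^\circ\|_\infty}{2}\Big\}-O(b^d)\ge cr_n
$$
for small $\lambda$ and large $n$.

In case (ii), the terms involving $h^\circ$ vanish, and $E[\ell_i\{\pi(\ell_i)-\pi'(\ell_i)\}]=(1-8/9)/3$. Since $\delta\to0$,
$$
\Delta=H\delta\nu^\circ|Q|k_2\{1/27+O(\delta)\}\ge cr_n .
$$

Compare (6) with (7), and decrease $c$ if necessary. With probability $1-o(1)$, at least one scenario has estimation error at least $cr_n$. One of the two scenarios therefore has such an error with probability at least $1/2-o(1)$.

Undoing Step 2 costs at most $1/10+o(1)$, which leaves more than $1/3$. Some fixed choice of labels and marks attains this average probability. None of the remainder terms depends on the estimator. ∎

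### S2 Proof of Proposition 2

Suppress $k$, and put $f=h-\tilde h$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. Basis functions at scale $j$ are bounded by $C2^{jd/2}$, and only boundedly many are nonzero at any point. Taylor approximation gives, for $0\le\alpha<m$ and $\psi$ of level $j$,
$$
|\langle g,\psi\rangle|\le C\|g\|_{C^\alpha}2^{-j(\alpha+d/2)},\qquad
\|g-\Pi_jg\|_\infty\le C\|g\|_{C^\alpha}2^{-j\alpha}. \tag{8}
$$

Write $E_{i-1}$ for expectation given the first $i-1$ observations. By (1), the bounded densities and the bound on $\hat a_i$,
$$
E_{i-1}\xi_i(v)=\langle h,v\rangle,\qquad E_{i-1}\xi_i(v)^2\le C\|v\|_2^2,\qquad |\xi_i(v)|\le C\|v\|_\infty. \tag{9}
$$

We use the inequality of Freedman (1975). If a martingale $M_i$ starts at zero, has increments bounded by $L$, and has total conditional variance at most $V$, then
$$
\mathrm{pr}(\max_i|M_i|\ge x)\le2\exp[-x^2/\{2(V+Lx)\}].
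$$
It applies to $S_i(\psi)-i\langle f,\psi\rangle$ with $V=Cn$ and $L=C2^{jd/2}$.

**Positivity.** A stopped sum exceeds its threshold by at most one increment. The levels $j_0\le j<J$ therefore contribute at most
$$
C\sum_{j_0\le j<J}(N_j^{-1/4}+N_j^{-1})\le CN_*^{-1/4}\le\eta/4
$$
in supremum norm, once $N_*$ is large.

For the coefficients in $V_{j_0}$, apply Freedman's inequality with $x=cn2^{-j_0d/2}$ and take a union bound. Their contribution to (3) is uniformly within $\eta/4$ of $\Pi_{j_0}f$, except with probability $Cn\exp(-c\log^2n)$.

By (8), $\tilde h+\Pi_{j_0}f$ is uniformly within $C\varepsilon_n2^{-j_0\beta}=o(1)$ of $h$. These three bounds give the positivity claim.

**Stopping probabilities.** For $j\ge j_0$, we have $N_j^{-1/4}\ge c(\log n)^{-1/2}$. Under either hypothesis on $(\beta,\varepsilon_n)$, (8) then gives
$$
n|\langle f,\psi\rangle|\le n2^{-jd/2}N_j^{-1/4}=n^{1/2}N_j^{1/4}
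$$
for large $n$. Early stopping requires the centred sum to exceed this same quantity in absolute value. Hence
$$
\mathrm{pr}(\sigma_\psi<n)\le2\exp(-cN_j^{1/2}). \tag{10}
$$

**Error.** Let $\Gamma_i$ be the orthogonal projection onto the span of the basis functions with $\sigma_\psi\ge i$. It is determined by the first $i-1$ observations. Rearranging (3) gives
$$
\langle\hat h-h,v\rangle
=\frac1n\sum_i\{\xi_i(\Gamma_iv)-\langle h,\Gamma_iv\rangle\}
-\frac1n\sum_i\langle f,v-\Gamma_iv\rangle. \tag{11}
$$
The first term is a martingale average. By (9), its second moment is at most $C\|v\|_2^2/n$.

The absolute value of the second term is at most
$$
\sum_\psi|\langle f,\psi\rangle\langle v,\psi\rangle|\,1\{\sigma_\psi<n\}+|\langle f-\Pi_Jf,v-\Pi_Jv\rangle|.
$$
By (8) and (10), its expectation is at most
$$
C\varepsilon_n\|v\|_{C^s}\Big\{\sum_{j_0\le j<J}2^{-j(\beta+s)}\exp(-cN_j^{1/2})+2^{-J(\beta+s)}\Big\}
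\le C\varepsilon_n\|v\|_{C^s}n^{-(\beta+s)/d}. \tag{12}
$$
The last step uses $2^{-j}=(N_j/n)^{1/d}$ and the fact that the $N_j$ form a geometric sequence bounded below by $N_*$. ∎

### S3 Proof of Theorem 1

**Lower bounds.** In any of the three models, hold $h_0$ and $\nu$ fixed. Let $Y_1$ take two values that are separated by a fixed smooth $v$. Give the first value probability $1/2$ under one law and $1/2+n^{-1/2}$ under another. The sample Kullback–Leibler divergence is bounded, so Le Cam's two-point inequality gives the lower bound $cn^{-1/2}$.

By passing to subsequences, it remains to treat the case in which the second term of the claimed rate, multiplied by $n^{1/2}$, tends to infinity. Apply Proposition 1 with $v^\circ=0$ as follows.

- For (a), use case (i) with $\beta=0$ and $(h^\circ,\nu^\circ)=(\tilde h,\tilde\nu)$.
- For (b), use case (i) with $h^\circ=\nu^\circ=1/2$ and a small constant tolerance.
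- For (c), use case (ii) with $\nu^\circ=1/2$ and a small tolerance. Take $h^\circ$ smooth, of integral $1/2$, and zero where the first coordinate is below $1/2$. Place $y_*$ and a small cube $Q$ in that half of the outcome space.

In each case, the resulting laws belong to the stated model.

**Upper bounds.** Suppose $\hat\mu$ is a nonnegative measure and $\hat G$ is its normalization, chosen arbitrarily if $\hat\mu=0$. Then
$$
\rho\,|\hat G(v)-G(v)|\le|\hat\mu(v)-\rho G(v)|+\|v\|_\infty|\hat\mu(1)-\rho|. \tag{13}
$$
For $G_1$, let $\hat\mu$ put mass $\kappa_{1i}/n$ at $Y_i$. By (1) and (13), the expected error is $O(n^{-1/2})$.

For $G_0$ in (a), use Proposition 2 with the given $\tilde h$. In (b), use it with $\tilde h=0$ and $\varepsilon_n=B$. Inequality (13) gives the stated rates, since failure of positivity contributes only $O(n^{-1})$.

For (c), choose $J$ with $2^J\asymp n^{1/(2\beta+d)}$. Let $\bar h\in V_J$ have coefficients $n^{-1}\sum_i\kappa_{0i}\psi(Y_i)$, and put
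$$
\|g\|_*=\sup_{\|v\|_{C^s}\le1}|\langle g,v\rangle|.
$$
Each coefficient has expected absolute error $O(n^{-1/2})$. By (8),
$$
E\|\bar h-h_0\|_*\le Cn^{-1/2}\sum_{j=0}^J2^{j(d/2-s)}+C2^{-J(\beta+s)}.
$$
Fix an $L_1$-dense sequence of nonnegative functions. Let $\hat h$ be its first member whose $\|\cdot\|_*$ distance from $\bar h$ is within $1/n$ of the infimum. Since $\|\cdot\|_*\le\|\cdot\|_1$,
$$
\|\hat h-h_0\|_*\le2\|\bar h-h_0\|_*+1/n.
$$
Summing the geometric series and applying (13) proves (c), including the bound at $s=d/2$. ∎

### S4 Proof of Theorem 2

Start from the law used for (b) or (c) in S3, and from $v=0$. In the second case, choose disjoint cubes $Q_j$ of volume at most $1/4$ in the region where $h^\circ=0$, none containing $y_*$. In the first case, one fixed cube suffices.

Fix a small $e_0>0$. Having chosen $n_1,\dots,n_{j-1}$, put
$$
e_j=2^{-j}e_0\min\big(\{1\}\cup\{n_l^{-1},\ \gamma_{n_l}r_{n_l}:l<j\}\big).
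$$
Apply Proposition 1 to the current law and transformation, with both tolerances equal to $e_j$. Its hypotheses persist because the total perturbation is at most $e_0$. In case (ii), $\nu$ also remains constant, and $h$ remains zero on the unused cubes and near $y_*$.

Since $\gamma_n\to0$, we obtain $n_j>n_{j-1}$ and a new pair at which the error is at least $2\gamma_{n_j}r_{n_j}$ with probability at least $1/3$.

The densities and transformations converge in their respective Hölder norms. For small $e_0$, the limit law belongs to $\mathcal P$, and the limit $v$ is continuous with $\|v\|_{C^s}\le1$.

The perturbations after step $j$ have total supremum norm at most $e_0\min(n_j^{-1},\gamma_{n_j}r_{n_j})$. They change the law of $n_j$ observations by at most $Ce_0$ in total variation. They change the true effect by at most $Ce_0\gamma_{n_j}r_{n_j}$. For fixed data, the same bound holds for the estimate, because
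$$
|\hat\tau(v)-\hat\tau(\bar v)|\le2\|v-\bar v\|_\infty.
$$
For small $e_0$, the error at the limiting pair is therefore at least $\gamma_{n_j}r_{n_j}$ with probability at least $1/4$, for every $j$. ∎

### S5 Proof of Theorem 3

Fix $k$ and $t\in\mathbb R$. Put $v=u(\cdot,\tau_k)$ and $v_n=u(\cdot,\tau_k+tn^{-1/2})$, and apply (11) to $v_n$. Its second term is $o_p(n^{-1/2})$ by (12), because $\beta+s>d/2$.

The range of every $\Gamma_i$ contains $V_{j_0}$, and $j_0\to\infty$. Hence, uniformly in $i$,
$$
\|\Gamma_iv_n-v\|_2\le\|v_n-v\|_2+\|v-\Pi_{j_0}v\|_2\to0.
$$
Also $E\xi_k^*(v)=\langle h_k,v\rangle=0$. By (4) and (9), the martingale
$$
n^{-1/2}\sum_i\{\xi_{ki}(\Gamma_iv_n)-\langle h_k,\Gamma_iv_n\rangle-\xi_{ki}^*(v)\}
$$
has second moment tending to zero. Since $n^{1/2}\langle h_k,v_n\rangle\to t/A_k$, we obtain
$$
n^{1/2}\langle\hat h_k,u(\cdot,\tau_k+tn^{-1/2})\rangle
=\frac{t}{A_k}+n^{-1/2}\sum_i\xi_{ki}^*(v)+o_p(1). \tag{14}
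$$

With probability tending to one, $\hat h_k$ is positive, so the left side of (14) is monotone in $t$. Applying (14) on finite grids then makes the expansion uniform on compact sets. The sum on the right is $O_p(1)$, and the slope $1/A_k$ is nonzero. Every sign change therefore satisfies
$$
n^{1/2}(\hat\tau_k-\tau_k)=-A_kn^{-1/2}\sum_i\xi_{ki}^*(v)+o_p(1).
$$
Normalizing $\hat h_k$ does not move the sign change. Subtracting the expansion for $k=0$ from that for $k=1$ gives the influence function (2). ∎

## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *Journal of Econometrics* 113, 231–263.

Abadie, A., Angrist, J. and Imbens, G. (2002). Instrumental variables estimates of the effect of subsidized training on the quantiles of trainee earnings. *Econometrica* 70, 91–117.

Abowd, J., et al. (2021). An uncertainty principle is a price of privacy-preserving microdata. arXiv:2110.13239.

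Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis* 24, 246–262.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31, 1033–1053.

Cheng, J., Small, D. S., Tan, Z. and Ten Have, T. R. (2009). Efficient nonparametric estimation of causal effects in randomized trials with noncompliance. *Biometrika* 96, 19–36.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2024). Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. *International Conference on Machine Learning*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

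Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62, 467–475.

Imbens, G. W. and Rubin, D. B. (1997a). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies* 64, 555–574.

Imbens, G. W. and Rubin, D. B. (1997b). Bayesian inference for causal effects in randomized experiments with noncompliance. *Annals of Statistics* 25, 305–327.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics* 43, 769–784.

Liang, T. (2021). How well generative adversarial networks learn distributions. *Journal of Machine Learning Research* 22.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statistical Science* 29, 619–639.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

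Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M. and Póczos, B. (2018). Nonparametric density estimation under adversarial losses. *Advances in Neural Information Processing Systems* 31.

Tang, Y., Ma, Y. and Zhao, J. (2025). Complier general causal effect in randomized controlled trials with one-sided noncompliance. arXiv:2510.14142.

van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. *International Journal of Biostatistics* 2, Article 11.
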